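# Bartlett correctable empirical likelihood inference for monotone index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otsu, Takahata and Xu (2019) showed that empirical likelihood with an isotonic plug-in has a weighted chi-squared limit in the monotone index model. We replace the isotonic blocks by short blocks formed from the index values, and give one weight to each block. We assume bounded covariates, sub-exponential errors, a bounded monotone link and a nondegeneracy condition, all of which follow from their assumptions unless the error vanishes. The new statistic is then chi-squared with a uniform error of order $n^{-1}$, up to logarithmic factors. If the mean of the covariates given the index is Hölder of order $s\le 1/2$, a feasible Bartlett correction has error $n^{-1-2s}$, again up to logarithms. For $s<1/2$ this exponent is sharp for our statistic. The link may have jumps and flat pieces, and the response may be discrete. A reweighted version keeps these rates when the Hölder condition is imposed on the conditional law of the covariates. With growing blocks, its local power attains the semiparametric information bound if the link is continuously differentiable, the covariates have a density, and the error variance and the information are nondegenerate.

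## 1. Introduction

Monotone index models include generalized linear models and binary choice models with an unknown link. The shape restriction allows the link to be fitted by isotonic regression. On this basis, Balabdaoui, Groeneboom and Hendrickx (2019) (hereafter BGH) obtained an asymptotically normal score estimator of the index vector.

Otsu, Takahata and Xu (2019) (hereafter OTX) used the BGH score to build an empirical likelihood. Their main theorem gives a weighted chi-squared limit with unknown weights, so critical values require a nonparametric regression or a bootstrap. The theorem concerns a fixed distribution and provides no rate.

Standard chi-squared limits are available for bias-corrected moment functions (Zhu and Xue, 2006; Bravo, Escanciano and Van Keilegom, 2020); see also Zhang, Wang, Lu and Ran (2026) for longitudinal data. These are first-order results that rely on sufficiently accurate estimates of nuisance functions. Xu, Jia, Chen and Chen (2026) obtained an exact test for the index. It requires Gaussian covariates and a response that is independent of them given the index.

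Much more is known without nuisance functions. Empirical likelihood then has coverage error $O(n^{-1})$, which Bartlett correction reduces to $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991; Chen, 1993; Chen and Cui, 2007). We are not aware of such results for the monotone index model with an unknown covariate distribution.

This paper obtains both rates, up to logarithms, for a modification of the OTX statistic. The rate $n^{-1}$ holds under their assumptions whenever the error is not identically zero. The rate $n^{-2}$ needs, in addition, Hölder continuity of order $1/2$ of the mean of the covariates given the index. No smaller order suffices for our statistic. Neither rate requires smoothness of the link or a Cramér condition on the error. Under further regularity conditions, this accuracy can be combined with semiparametric efficiency.

Removing a nuisance function by comparing neighboring observations is an established idea (Yatchew, 1997). Hore, Soloff, Barber and Samworth (2025) combine such comparisons with monotonicity to test conditional independence. Empirical likelihood weights on blocks are due to Kitamura (1997). Our contribution is the higher-order theory for a statistic built from these ingredients.

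Section 2 defines the statistic and states the main theorem. Section 3 treats power and efficiency. The appendix gives the proofs.

## 2. Main result

The model is
$$Y=\psi_0(X'\alpha_0)+\epsilon,\qquad E[\epsilon|X]=0, \tag{1}$$
with $X\in\mathbb R^d$, $d\ge2$ fixed, and $\|\alpha_0\|=1$. Put $p=d-1$. For a candidate unit vector $\alpha$, let the columns of $J$ be an orthonormal basis of $\alpha^\perp$, and write $U=X'\alpha$ and $W=J'X$.

The isotonic regression of $Y$ on $U$ equals the average $\bar Y_B$ on each of its level sets $B$. Up to a linear transformation, the score used by OTX is therefore $\sum_B\sum_{i\in B}W_i(Y_i-\bar Y_B)$. These blocks depend on the responses and can be long. We keep the formula and choose the blocks differently. Fix an integer $k$, for example $k=\max\{6,\lceil\log n\rceil\}$.

1. Sort the sample by $U_i$, breaking ties by $i$. Cut it into $\lfloor n/k\rfloor$ consecutive blocks of size $k$, ignoring the remainder.
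2. Discard the $\lfloor n/(k\log n)\rfloor$ blocks on which the range of $U_i$ is largest, breaking ties by position. Call the others $B_1,\dots,B_N$.
3. For an instrument $q:\mathbb R^d\to\mathbb R^p$, set $Z_i=q(X_i)$ and
$$g_j=\sum_{i\in B_j}Z_i(Y_i-\bar Y_{B_j})=\sum_{i\in B_j}(Z_i-\bar Z_{B_j})Y_i. \tag{2}$$

Unless stated otherwise, $q(x)=J'x$, so that $Z_i=W_i$. Our statistic is
$$\ell(\alpha)=-2\max\Big\{\sum_{j=1}^N\log(N\omega_j):\ \omega_j>0,\ \sum_j\omega_j=1,\ \sum_j\omega_jg_j=0\Big\},$$
with value $\infty$ if the constraints are infeasible. Its dual form is $2\sup_\lambda\sum_j\log(1+\lambda'g_j)$. With $\hat V=N^{-1}\sum_jg_jg_j'$, the Bartlett corrected statistic is
$$\ell_B(\alpha)=\frac{\ell(\alpha)}{1+\hat b/N},\qquad
\hat b=\frac1{2pN}\sum_j(g_j'\hat V^{-1}g_j)^2-\frac1{3pN^2}\sum_{j,l}(g_j'\hat V^{-1}g_l)^3 .$$
We set $\hat b=0$ if $\hat V$ is singular. Bessel's inequality and the bound $g_j'\hat V^{-1}g_j\le N$ give $0\le\hat b\le N/2$.

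From now on $J$, $U$ and $W$ are evaluated at $\alpha_0$. Let $m(u)=E[W|U=u]$, let $G_p$ be the $\chi^2_p$ distribution function, and fix a constant $K\ge6$.

**Assumption.**

**A1:** *The observations are iid from (1), $\|X\|\le K$, and $E[\exp(|\epsilon|/K)|X]\le K$.*

**A2:** *On $[-K,K]$, $\psi_0$ is nondecreasing and $|\psi_0|\le K$.*

**A3:** *There is a Borel set $\mathcal U$ with $P\{U\in\mathcal U\}\ge1/K$ such that, for every $u\in\mathcal U$, $E[\epsilon^2|U=u]\ge1/K$ and the law of $W$ given $U=u$ dominates $1/K$ times Lebesgue measure on some ball of radius $1/K$.*

**A4($s$):** *$\|m(u)-m(v)\|\le2K|u-v|^s$ for all distinct $u,v$ in a set of probability one.*

Note that A4(0) follows from A1.

**Theorem 1.** *Let $6\le k\le(\log n)^K$. There are constants $C$ and $n_0$, depending only on $(d,K)$, with the following properties.*

*(i) Under A1–A3, for $n\ge n_0$,*
$$\sup_{x\ge0}|P\{\ell(\alpha_0)\le x\}-G_p(x)|\le\frac{(\log n)^C}{n}.$$

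*(ii) Under A1–A3 and A4($s$) with $s\in[0,1/2]$, for $n\ge n_0$,*
$$\sup_{x\ge0}|P\{\ell_B(\alpha_0)\le x\}-G_p(x)|\le\frac{(\log n)^C}{n^{1+2s}}.$$

*(iii) Fix $s\in[0,1/2)$ and $x>0$. For each sufficiently large $n$, some distribution satisfying A1–A3 and A4($s$) has*
$$G_p(x)-P\{\ell_B(\alpha_0)\le x\}\ge\frac{(\log n)^{-C}}{n^{1+2s}}.$$

**Remark 1.** If $P\{\epsilon\ne0\}>0$, the assumptions of Theorem 1 of OTX imply A1–A3 for some $K$. Their support, moment and link conditions give A1 and A2, after truncating $\psi_0$ outside the range of the index. Their covariate density is bounded and is continuous in the interior of the support. Hence $U$ has a bounded density. There is also a ball $B$ with $E[\epsilon^21\{X\in B\}]>0$ such that the density of $X$ is bounded below on the concentric ball of twice the radius. Then A3 holds for large $K$ with $\mathcal U=\{u\in\alpha_0'B:E[\epsilon^2|U=u]\ge1/K\}$.

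**Remark 2.** The region $\{\alpha:\ell_B(\alpha)\le G_p^{-1}(1-a)\}$ needs neither a bootstrap nor an estimate of $m$. It involves a block size, but the same bounds hold over the whole stated range of $k$. They are also uniform over the distributions satisfying the assumptions. These include binary responses, discontinuous links, and links so flat that $\alpha_0$ is weakly identified or unidentified.

**Remark 3.** The theorem concerns the whole vector $\alpha_0$. Part (iii) is a lower bound for our statistic, not for all procedures. We have not optimized $C$ and make no claim about small samples.

## 3. Power and efficiency

We now study tests of the value $\alpha_0$ when the true index is different.

**A5:** *The true index $\alpha_n$ satisfies $\sqrt n(\alpha_n-\alpha_0)\to Jh$. The law of $X$ is fixed and has a Lebesgue density. The link is fixed and continuously differentiable on $[-K,K]$, with derivative $\psi_0^{(1)}$. The function $\mathrm{Var}(\epsilon|X=x)$ converges uniformly to some $\sigma^2(x)\ge1/K$.*

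Define
$$\Gamma=E[\psi_0^{(1)}(U)\mathrm{Var}(W|U)],\qquad\Sigma=E[\sigma^2(X)\{W-m(U)\}\{W-m(U)\}'].$$
Under A5, $\Sigma$ is nonsingular. Write $\chi_p^2(c)$ for the chi-squared law with noncentrality $c$.

**Theorem 2.** *Suppose that A1–A2 hold at the true index, $k\to\infty$ and $k\le(\log n)^K$.*

*(i) Under A5, $\ell(\alpha_0)$ and $\ell_B(\alpha_0)$ converge in distribution to $\chi^2_p(h'\Gamma'\Sigma^{-1}\Gamma h)$.*

*(ii) Under a fixed distribution for which $E[Y|X]$ is not almost surely a function of $X'\alpha_0$, both statistics tend to infinity in probability.*

When $\Gamma$ is nonsingular, the noncentrality in (i) is that of the Wald test based on the BGH score estimator. Short blocks therefore lose no first-order power.

Power can be increased by estimating the instrument. Reserve the first $\lfloor n/\log n\rfloor$ observations as a pilot sample, and put $\eta=1/\log n$. In the coordinates $(u,w)=(x'\alpha_0,J'x)$, partition $\mathbb R^d$ into a grid of cubes of side $\eta$. A *slab* is the union of all cubes sharing one $u$-interval. A cube or slab is *full* if it contains at least $\sqrt n$ pilot points. Compute the following from the pilot sample.

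- $\hat\sigma^2(x)$ is the empirical variance of $Y$ in the cube of $x$ if that cube is full and the variance is positive. Otherwise it is $1$.
- $\hat\psi^{(1)}(x)=(\bar Y_+-\bar Y_-)/(\bar U_+-\bar U_-)$, with averages over the two slabs adjacent to that of $x$, if both are full. Otherwise it is $0$.
- $\hat c(x)$ is the average of $W_i$ over the slab of $x$ with weights $1/\hat\sigma^2(X_i)$. It is $0$ for an empty slab.

Let $\hat a$ be $\hat\psi^{(1)}/\hat\sigma^2$ truncated to $[\eta,1/\eta]$. Let $\Lambda(x)$ be the minimum of $1$ and $\eta^{-2}$ times the distance from $x$ to the faces of the cubes. Set
$$\hat q(x)=\Lambda(x)\hat a(x)\{w-\hat c(x)\}+\{1-\Lambda(x)\}w .$$
Denote by $\ell^*$ and $\ell_B^*$ the statistics computed from the other observations with $q=\hat q$. The counterpart of A4($s$) is the following condition, which is again automatic for $s=0$.

**A4\*($s$):** *For all distinct $u,v$ in a set of probability one and every 1-Lipschitz $f$, $|E[f(X)|U=u]-E[f(X)|U=v]|\le2K|u-v|^s$.*

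Finally, let
$$c_*(u)=\frac{E[W/\sigma^2(X)|U=u]}{E[1/\sigma^2(X)|U=u]},\qquad q_*(x)=\frac{\psi_0^{(1)}(u)}{\sigma^2(x)}\{w-c_*(u)\}.$$
The matrix $\mathcal I=E[\sigma^2(X)q_*(X)q_*(X)']$ is the semiparametric information of the conditional mean index model with unknown heteroskedasticity (Newey and Stoker, 1993).

**Theorem 3.** *(i) Parts (i) and (ii) of Theorem 1 hold for $\ell^*$ and $\ell_B^*$, with A4\*($s$) in place of A4($s$).*

*(ii) Under the conditions of Theorem 2(i), if $\mathcal I$ is nonsingular, then $\ell^*(\alpha_0)$ and $\ell_B^*(\alpha_0)$ converge in distribution to $\chi^2_p(h'\mathcal Ih)$.*

## Appendix A. Mathematical appendix

We write $a\lesssim b$, $b\gtrsim a$ or $a=\tilde O(b)$ if $|a|\le(\log N)^Cb$ for all large $N$. The exponent and the threshold for $N$ depend only on the constants in the hypotheses. In our application $N\le n\lesssim N$. For a real polynomial $Q$, $\|Q\|$ is the Euclidean norm of its nonconstant coefficients.

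### A.1. Proof of Theorem 1

We allow any nonrandom instrument with the following property, which $q(x)=J'x$ has by A1 and A3.

**(Q)** $\sup_{\|x\|\le K}\|q(x)\|\lesssim1$. For each $u\in\mathcal U$, the law of $q(X)$ given $U=u$ dominates $c$ times the uniform distribution on a ball of radius $\varrho$, where $c,\varrho\gtrsim1$ uniformly in $u$.

The proof rests on two lemmas, proved in Sections A.2 and A.3.

**Lemma 1.** *Assume A1–A3, (Q) and $k\le(\log n)^K$. Condition on $U_1,\dots,U_n$, and suppose that six members of $B_j$ have $U_i\in\mathcal U$. Then, uniformly over polynomials $Q$ of degree at most five,*
$$1-|Ee^{\mathrm iQ(g_j)}|\gtrsim\min\{1,\|Q\|^2\}.$$

**Lemma 2.** *Let $g_1,\dots,g_N$ be any independent vectors in $\mathbb R^p$. Put $\mu_j=Eg_j$, $V=N^{-1}\sum_j\mathrm{Var}(g_j)$ and $L=(\log N)^{K_1}$, with $K_1$ fixed. Suppose that*

*(a) $E\exp(\|g_j\|/L)\le2$ for all $j$;*

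*(b) for at least $N/L$ indices $j$, $1-|Ee^{\mathrm iQ(g_j)}|\ge\min\{1,\|Q\|^2\}/L$ for all $Q$ of degree at most five;*

*(c) $\sum_j\|\mu_j\|\le L$.*

*Then $\|V\|+\|V^{-1}\|\lesssim1$. Uniformly in $x\ge0$, $P\{\ell\le x\}=G_p(x)+\tilde O(N^{-1})$ and*
$$P\{\ell_B\le x\}=G_p(x)-\frac{xG_p'(x)}{pN}\sum_{j\ne l}\mu_j'V^{-1}\mu_l+\tilde O(N^{-2}). \tag{3}$$

*Parts (i) and (ii).* Condition on $U_1,\dots,U_n$. The blocks are then fixed and the $g_j$ are independent. Condition (a) follows from $\|g_j\|\lesssim k^{-1}\sum_{i\in B_j}|Y_i|$ and Jensen's inequality.

For (c), put $m_q(u)=E[q(X)|U=u]$. Since $g_j=k^{-1}\sum_{i<l}(Z_i-Z_l)(Y_i-Y_l)$, with the sum over pairs in $B_j$,
$$\mu_j=\frac1k\sum_{i<l}\{m_q(U_i)-m_q(U_l)\}\{\psi_0(U_i)-\psi_0(U_l)\}. \tag{4}$$
The ranges of the blocks sum to at most $2K$, so each retained block has range at most $2Kk\log n/n$. By monotonicity, the oscillations of $\psi_0$ over the blocks also sum to at most $2K$. Thus, whenever $\|m_q(u)-m_q(v)\|\lesssim|u-v|^s$,
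$$\sum_j\|\mu_j\|\lesssim n^{-s}. \tag{5}$$
This always applies with $s=0$, which gives (c).

For (b), represent $U_i=F_U^{-1}(\tilde U_i)$ with iid uniform $\tilde U_i$. The set $\tilde{\mathcal U}=\{v:F_U^{-1}(v)\in\mathcal U\}$ has measure at least $1/K$. Split $[0,1]$ into $n$ equal intervals. At least $n/(2K)$ of them meet $\tilde{\mathcal U}$ in measure at least $1/(2Kn)$. With probability bounded away from zero, such an interval contains exactly eleven sample points, all in $\tilde{\mathcal U}$.

Changing one observation changes the number of intervals with this property by at most two. By the bounded differences inequality, that number is at least $cn$ outside an event of probability $e^{-c'n}$, where $c,c'>0$ depend only on $K$.

Since $k\ge6$, any eleven consecutive observations that avoid the ignored remainder include six from one block. The remainder meets at most $k$ intervals, and so does each block. Hence at least $cn/k-1$ blocks satisfy the hypothesis of Lemma 1. At most $n/(k\log n)$ are discarded, so (b) holds outside the exceptional event.

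Apply Lemma 2 and (5), and integrate over the indices. This proves (i) and (ii).

*Part (iii).* Let $U$ be uniform on $[0,1]$, $\xi$ uniform on the unit ball of $\mathbb R^p$, and $\epsilon$ standard normal, all independent. For $\vartheta\in[0,2\pi]$, set
$$W=n^{-s}\sin(nU+\vartheta)e_1+\xi,\qquad\psi_0(u)=u+n^{-1}\sin(nu+\vartheta),$$
where $e_1$ is the first coordinate vector and $\psi_0$ is extended by constants outside $[0,1]$. With $X=U\alpha_0+JW$, A1–A3 and A4($s$) hold, with $\mathcal U=[0,1]$.

Let $M_\vartheta=e_1'\sum_j\mu_j$. Averaging (4) over $\vartheta$ gives
$$\frac1{2\pi}\int_0^{2\pi}M_\vartheta\,d\vartheta=\frac{1}{kn^{1+s}}\sum_j\ \sum_{i<l\text{ in }B_j}\{1-\cos(n(U_i-U_l))\}.$$
The expected number of spacings in $[1/n,2/n]$ is $(e^{-1}-e^{-2}+o(1))n$. At most $n/6+o(n)$ spacings are not internal to a retained block, and $e^{-1}-e^{-2}>1/6$. Therefore $EM_\vartheta\gtrsim n^{-s}$ for some $\vartheta$, and hence $EM_\vartheta^2\gtrsim n^{-2s}$.

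On the other hand, (4) gives $\|\mu_j\|\lesssim n^{-1-s}$, so $\sum_j\mu_j'V^{-1}\mu_j\lesssim n^{-1-2s}$. The expectation of the sum in (3) is thus $\gtrsim n^{-2s}$. For $s<1/2$ the remainder in (3) is negligible, and (iii) follows. ∎

### A.2. Proof of Lemma 1

Let $\xi$ be uniform on the unit ball of $\mathbb R^p$. There is $c_p>0$ such that every $Q$ of degree at most five satisfies
$$1-|Ee^{\mathrm iQ(\xi)}|\ge c_p\min\{1,\|Q\|^2\}. \tag{6}$$
For small $\|Q\|$, this holds because the nonconstant monomials of $\xi$ have a nonsingular covariance matrix. For large $\|Q\|$, it follows from the van der Corput bound $|Ee^{\mathrm iQ(\xi)}|\le C_p\|Q\|^{-1/5}$ (Stein and Wainger, 2001, Proposition 2.1). In between, use compactness and the fact that $Q(\xi)$ has no atoms.

We reduce the lemma to (6) by Weyl differencing; see Götze (1979) for this type of symmetrization of characteristic functions. Drop the subscript $j$ and label the six observations $0,\dots,5$. Put $\Delta(Q)=1-|Ee^{\mathrm iQ(g)}|$, and let $Q_r$ be the homogeneous part of $Q$ of degree $r$.

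Suppose first that $Q$ has degree at most $r$, where $1\le r\le5$. Given all covariates and the other responses, $Y_1,\dots,Y_r$ are independent, and $g$ is affine in them by (2). Let $Y_i^\dagger$ be conditionally independent copies and put $D_i=Y_i-Y_i^\dagger$.

Applying the Cauchy–Schwarz inequality once in each of these $r$ variables replaces $Q(g)$ by its $r$-fold difference. After Jensen's inequality for the remaining variables, we obtain
$$|Ee^{\mathrm iQ(g)}|^{2^r}\le E\exp\big(\mathrm i\,r!\,D_1\cdots D_r\,Q_r[Z_1-\bar Z,\dots,Z_r-\bar Z]\big), \tag{7}$$
where $Q_r[\cdot]$ is the symmetric multilinear form of $Q_r$.

The phase in (7) does not involve $Y_0$. It is a polynomial in $Z_0$ whose coefficients are independent of $Z_0$. Its part of degree $r$ is
$$r!\,(-1/k)^rD_1\cdots D_r\,Q_r(Z_0).$$
Given the indices, the $D_i$ are independent, have bounded fourth moments, and satisfy $ED_i^2\ge2/K$. By the Paley–Zygmund inequality, $P\{|D_1\cdots D_r|\ge c\}\ge c$ for some $c>0$ depending only on $K$. On this event, apply (6) to the uniform component of $Z_0$ provided by (Q). Since $1-y^{2^r}\le2^r(1-y)$ on $[0,1]$, we get
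$$\min\{1,\|Q_r\|^2\}\lesssim\Delta(Q). \tag{8}$$

Now let $Q$ have degree at most five, and put $a_r=\min\{1,\|Q_r\|\}$. Removing the terms of degree above $r$ changes $\Delta(Q)$ by $\tilde O(\sum_{l>r}a_l)$, because the moments of $g$ are $\tilde O(1)$ and $0\le\Delta\le1$. So (8) gives
$$a_r^2\lesssim\Delta(Q)+\sum_{l>r}a_l.$$
Downward induction yields $\max_ra_r\lesssim\Delta(Q)^{1/32}$. Thus $\Delta(Q)\gtrsim1$ when $\|Q\|\ge1$.

For $0<\|Q\|<1$, use the inequality $1-|\phi(M)|^2\le M^2(1-|\phi(1)|^2)$, which holds for every characteristic function $\phi$ and integer $M$. Taking $M=\lceil1/\|Q\|\rceil$ completes the proof. ∎

### A.3. Proof of Lemma 2

We use the smooth function approach of Bhattacharya and Ghosh (1978) and the parity argument of Barndorff-Nielsen and Hall (1988). Details are needed because the summands have different laws and nonzero means.

Let $T(g)=(g,T^+(g))$ list the monomials of degrees one to five. By (a) and (b), the matrix $N^{-1}\sum_j\mathrm{Var}(T(g_j))$ and its inverse have norm $\tilde O(1)$. The same is then true of $V$. Both statistics are invariant under nonsingular linear maps. After increasing $K_1$, we may therefore assume $V=I$.

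Put $\delta_N=N^{-1/2}$ and
$$\theta=\frac1N\sum_jET^+(g_j),\quad S=\delta_N\sum_jg_j,\quad A=\delta_N\sum_j\{T^+(g_j)-\theta\},\quad\nu=ES.$$
By (c), $\|\nu\|\lesssim\delta_N$. Let $\kappa_a(\zeta)$ be the average over $j$ of the $a$-th cumulant of $\zeta'T(g_j)$. Let $\pi$ collect $\theta$ and the coefficients of $\kappa_2,\dots,\kappa_5$. Define $\theta^\circ$ and $\pi^\circ$ in the same way from the centered vectors $g_j-\mu_j$. Each entry of $\pi$ is an average of polynomials in moments, so (a) and (c) give
$$\|\pi-\pi^\circ\|\lesssim N^{-1}\sum_j\|\mu_j\|\lesssim N^{-1}. \tag{9}$$

*Step 1: Edgeworth expansion.* For real $\delta$, let $f_\delta$ be the function whose Fourier transform is $e^{-\kappa_2(\zeta)/2}$ times the cubic Taylor polynomial in $\delta$ of
$$\exp\Big\{\sum_{a=3}^5\delta^{a-2}\mathrm i^a\kappa_a(\zeta)/a!\Big\}.$$
It is a polynomial times a Gaussian density. It integrates to one and satisfies $f_{-\delta}(-S,-A)=f_\delta(S,A)$.

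Let $R$ be a sufficiently large power of $\log N$. Form $(\tilde S,\tilde A)$ by adding independent $N(0,N^{-4}I)$ noise to $(S,A)$. For $\|\zeta\|\le R$, expand the logarithm of the characteristic function of each summand to order five. This shows that the characteristic function of $(\tilde S-\nu,\tilde A)$ differs from the transform of $f_{\delta_N}$ by $\tilde O(N^{-2})$. For all $\zeta$, condition (b) bounds the modulus of that characteristic function by
$$\exp\{-\min(N,\|\zeta\|^2)/L^2-\|\zeta\|^2/(2N^4)\}.$$
So the moduli of both transforms have integral $\tilde O(N^{-2})$ over $\|\zeta\|>R$. By Fourier inversion, the density of $(\tilde S,\tilde A)$ is uniformly within $\tilde O(N^{-2})$ of $f_{\delta_N}(S-\nu,A)$.

The set $\mathcal B=\{\|S\|\le R,\|A\|\le R\}$ has volume $\tilde O(1)$, and the integral of $|f_{\delta_N}(S-\nu,A)|$ outside it is $\tilde O(N^{-2})$. Hence $(\tilde S,\tilde A)\in\mathcal B$ with probability $1-\tilde O(N^{-2})$. Uniformly over Borel sets $\mathcal E$,
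$$P\{(\tilde S,\tilde A)\in\mathcal E\}=\int_{\mathcal E\cap\mathcal B}f_{\delta_N}(S-\nu,A)\,dS\,dA+\tilde O(N^{-2}). \tag{10}$$

*Step 2: a smooth approximation of the statistics.* Regard a vector $z$ of moments of degrees two to five as symmetric tensors $z_2,\dots,z_5$. Set
$$\mathcal M(\lambda;y,z)=\lambda'y+\sum_{a=2}^5\frac{(-1)^{a-1}}a z_a[\lambda,\dots,\lambda].$$
There is $r_0\gtrsim1$ such that $I/2\le-\nabla_\lambda^2\mathcal M\le2I$ whenever $\|\lambda\|\le r_0$ and $\|z-\theta^\circ\|\le r_0$. For $\|y\|\le r_0/5$, the maximizer over $\|\lambda\|\le r_0$ is unique and has norm at most $4\|y\|$. Let $H(y,z)$ be twice the maximum.

By the implicit function theorem, $H$ is smooth, with derivatives of each fixed order $\tilde O(1)$. Moreover, $H$ and $\nabla_yH$ vanish at $y=0$, and $I\le\nabla_y^2H\le4I$. Taylor's formula gives
$$H(rv,z)=r^2H_1(r,v,z)$$
for unit $v$ and small real $r$. Here $H_1$ is smooth, lies in $[1/2,2]$, and satisfies $H_1(0,v,z)=v'z_2^{-1}v$.

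Work on the event where $(\tilde S,\tilde A)\in\mathcal B$, $\max_j\|g_j\|\le4L\log N$, and the added noise has norm at most $N^{-2}\log N$. It has probability $1-\tilde O(N^{-2})$. Take $y=\delta_NS$ and $z=\theta+\delta_NA$, which are the sample moments. The concave function $N^{-1}\sum_j\log(1+\lambda'g_j)$ satisfies the same Hessian bounds near zero, so its maximizer also has norm at most $4\|y\|$. On that ball it differs from $\mathcal M$ by $\tilde O(\|y\|^6)$. Therefore
$$\ell=NH(y,z)\{1+\tilde O(N^{-2})\}.$$
Also $\hat b=b(z)$ for a smooth function $b$ with derivatives $\tilde O(1)$.

Write $\ell_0=\ell$ and $\ell_1=\ell_B$. For $\gamma\in\{0,1\}$, define
$$\rho_\delta(S,A)=\|S\|\left\{\frac{H_1(\delta\|S\|,S/\|S\|,\theta+\delta A)}{1+\gamma\delta^2b(\theta+\delta A)}\right\}^{1/2},$$
with value zero at $S=0$. For $|\delta|\le\delta_N$, this function is Lipschitz on $2\mathcal B$ with constant $\tilde O(1)$, and $\rho_{-\delta}(-S,-A)=\rho_\delta(S,A)$. On the event above,
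$$\ell_\gamma^{1/2}=\rho_{\delta_N}(\tilde S,\tilde A)+\tilde O(N^{-2}). \tag{11}$$

*Step 3: parity.* For $0\le t\le R/2$, define
$$F(\delta,\nu,\pi,t)=\int_{\mathcal B}1\{\rho_\delta(S,A)\le t\}f_\delta(S-\nu,A)\,dS\,dA .$$
We now treat $(\delta,\nu)$ as variables of size $\tilde O(\delta_N)$, and let $\pi$ vary on the segment to $\pi^\circ$. In polar coordinates $S=rv$, we have $\partial\rho_\delta/\partial r=1+\tilde O(\delta_N)$. The region of integration is thus $0\le r\le r^*(\delta,\pi,t,v,A)$ for a smooth function $r^*$. It follows that $F$ has derivatives up to order four of size $\tilde O(1)$. By the symmetries of $f_\delta$ and $\rho_\delta$, $F$ is even in $(\delta,\nu)$.

Let $t\le R/3$ and $x=t^2$. Equations (9)–(11) and Taylor's formula give
$$P\{\ell_\gamma\le x\}=F(0,0,\pi,t)+\delta_N^2\Phi_\gamma+\delta_N\nu'\Psi+\nu'\Omega\nu+\tilde O(N^{-2}), \tag{12}$$
where $\Phi_\gamma$, $\Psi$ and $\Omega$ are the second-order Taylor coefficients at $(0,0,\pi^\circ,t)$.

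The integrands defining these terms are polynomials in $A$ times a Gaussian density. We may therefore drop the restriction $\|A\|\le R$ at a cost $\tilde O(N^{-2})$, and we do so. For fixed $t$, $\Phi_\gamma$ is then a continuous function of $\pi^\circ$ with no other dependence on $N$.

At $\delta=0$ and $\pi=\pi^\circ$, the integral is the $\chi_p^2(\|\nu\|^2)$ distribution function at $x$. Hence $\nu'\Omega\nu=-\|\nu\|^2xG_p'(x)/p$. The first term of (12) is $P\{S_0'\theta_2^{-1}S_0\le x\}$, where $S_0\sim N(0,I)$ and $\theta_2=I+N^{-1}\sum_j\mu_j\mu_j'$. Expanding it in polar coordinates gives $G_p(x)+\mathrm{tr}(\theta_2-I)xG_p'(x)/p+\tilde O(N^{-2})$. Together, these two terms equal
$$G_p(x)-\frac{xG_p'(x)}{pN}\sum_{j\ne l}\mu_j'\mu_l+\tilde O(N^{-2}). \tag{13}$$

*Step 4: $\Psi=0$.* This cancellation is the reason that the bias enters only quadratically. Put $\tau=\theta_3^\circ$ and $\bar\tau_c=\sum_a\tau_{aac}$, and let $\varphi$ be the $N(0,I_p)$ density. At $\pi^\circ$,
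$$\rho_\delta^2=\|S\|^2-\delta S'A_2S+\tfrac23\delta\,\tau[S,S,S]+O(\delta^2).$$
Under $f_0(S-\nu,A)$, the conditional mean of $S'A_2S$ given $S$ is $\tau[S,S,S-\nu]$. The derivative at $\delta=0$ of the $S$-marginal of $f_\delta$ is
$$\dot\varphi(S)=\varphi(S)\{\tau[S,S,S]-3\bar\tau'S\}/6.$$
Differentiating both the density and the boundary, we find that for $t>0$ the $\delta$-derivative of the integral at $\delta=0$ is
$$\int_{\|S\|\le t}\dot\varphi(S-\nu)\,dS+\frac1{2t}\int_{\|S\|=t}\Big\{\tfrac13\tau[S,S,S]-\tau[S,S,\nu]\Big\}\varphi(S-\nu)\,d\varsigma,$$
where $\varsigma$ is surface measure. Take the part linear in $\nu$, applying the divergence theorem to the first integral. The terms containing $\tau[S,S,S]$ cancel, leaving
$$\nu'\Psi=\frac1{2t}\int_{\|S\|=t}\{(\bar\tau'S)(\nu'S)-\tau[S,S,\nu]\}\varphi(S)\,d\varsigma .$$
Both terms in braces have spherical average $t^2\bar\tau'\nu/p$. Thus $\Psi=0$.

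*Step 5: identification of $\Phi_\gamma$.* We use the classical iid expansion (DiCiccio, Hall and Romano, 1991; Chen and Cui, 2007; see Liu and Chen, 2010, Section 3.3, for the constant). Suppose that $\xi$ has mean zero, identity covariance and all moments, and that $T(\xi)$ satisfies Cramér's condition. Then the empirical likelihood statistic $\ell^{(M)}$ for the zero mean of $M$ iid copies satisfies, for fixed $x$,
$$P\{\ell^{(M)}\le x\}=G_p(x)-\frac{b_\xi xG_p'(x)}M+o(M^{-1}), \tag{14}$$
where $pb_\xi=\frac12E\|\xi\|^4-\frac13\sum_{a,b,c}(E\xi_a\xi_b\xi_c)^2$.

Hold $N$ and our array fixed. Generate $\xi$ by drawing a uniform label $j\in\{1,\dots,N\}$ and then a copy of $g_j-\mu_j$. Translation preserves (b) up to constants, so (14) applies, with $b_\xi=b(\theta^\circ)$.

With probability $1-o(M^{-1})$, all label frequencies among $M$ draws are within $M^{-1/3}$ of $1/N$. Given such labels, the draws form an independent mean-zero array satisfying (a)–(c) with $M$ in place of $N$. After standardization, its parameter vector tends to $\pi^\circ$ uniformly over these labels. Apply (12) conditionally, use the continuity of $\Phi_0$, and average over the labels. This gives
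$$P\{\ell^{(M)}\le x\}=G_p(x)+\Phi_0/M+o(M^{-1}).$$
Comparison with (14) shows that $\Phi_0=-b(\theta^\circ)xG_p'(x)$.

Passing from $\gamma=0$ to $\gamma=1$ multiplies $\rho_\delta$ by $1-\delta^2b(\theta^\circ)/2+O(\delta^3)$. Hence
$$\Phi_1=\Phi_0+b(\theta^\circ)xG_p'(x)=0.$$
Both claims now follow from (12) and (13) for $x\le R^2/9$. For larger $x$ they follow from monotonicity of distribution functions, since $1-G_p(x)$ and $xG_p'(x)$ are $O(N^{-2})$ on $x\ge R^2/9$. ∎

### A.4. Proof of Theorem 2

We treat more general instruments $q_n$, independent of the observations used in the blocks. Assume that they are bounded by a constant with probability tending to one, and that $\int\|q_n-q_0\|^2dP_X\to_p0$ for a fixed bounded $q_0$. Put $Z_i^\circ=q_0(X_i)-E[q_0(X_i)|U_i]$. Let $\tilde Z_i=Z_i-\bar Z_{B_j}$ for $i\in B_j$, and let $\tilde Z_i=0$ for unused observations. We claim that
$$n^{-1}\sum_i\|\tilde Z_i-Z_i^\circ\|^2\to_p0. \tag{15}$$

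Write $Z_i=Z_i^\circ+f(U_i)+r_i$, where $f$ is a continuous $L^2$ approximation of $E[q_0(X)|U=\cdot\,]$. The limiting mean square of the $r_i$ can be made arbitrarily small, and centering within blocks does not increase it. The oscillation of $f$ on retained blocks tends to zero uniformly. Given the indices, each block average of the $Z_i^\circ$ has second moment $O(1/k)$. Finally, only $o(n)$ observations are unused. This proves (15).

*Part (i).* Define $\Gamma_0=E[\psi_0^{(1)}(U)Z^\circ W']$ and $\Sigma_0=E[\sigma^2(X)Z^\circ Z^{\circ\prime}]$, and suppose that $\Sigma_0$ is nonsingular. Decompose
$$\sum_jg_j=\sum_i\tilde Z_i\epsilon_i+\sum_i\tilde Z_i\{\psi_0(X_i'\alpha_n)-\psi_0(U_i)\}+\sum_i\tilde Z_i\psi_0(U_i)=:I+II+III.$$
Conditionally on $q_n$ and the covariates, Lyapunov's theorem and (15) give $n^{-1/2}I\to_dN(0,\Sigma_0)$. Taylor's formula and (15) give $n^{-1/2}II\to_p\Gamma_0h$. The $\tilde Z_i$ sum to zero on each block, so monotonicity gives $III=O_p(k)$.

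The block sums $\sum_{i\in B_j}\tilde Z_i\epsilon_i$ are conditionally independent with fourth moments $O(k^2)$. They differ from $g_j$ by $O_p(kn^{-1/2})$, uniformly in $j$. Chebyshev's inequality and (15) then yield $n^{-1}\sum_jg_jg_j'\to_p\Sigma_0$. Also $\max_j\|g_j\|=O_p(k\log n)$, so $\hat b/N\to_p0$.

With $S_n=n^{-1/2}\sum_jg_j$, it follows that
$$2\sum_j\log(1+n^{-1/2}v'g_j)=2v'S_n-v'\Sigma_0v+o_p(1)$$
uniformly for $v$ in compact sets. By concavity, both statistics equal $S_n'\Sigma_0^{-1}S_n+o_p(1)$. Their limit law is therefore
$$\chi^2_p(h'\Gamma_0'\Sigma_0^{-1}\Gamma_0h). \tag{16}$$
Taking $q_n(x)=q_0(x)=J'x$ proves (i).

*Part (ii).* Let $\alpha_1$ be the true index and put $v=J'\alpha_1$. Since $X'\alpha_1=(\alpha_0'\alpha_1)U+v'W$, (15) gives
$$n^{-1}\sum_jv'g_j\to_pE[\mathrm{Cov}(X'\alpha_1,\psi_0(X'\alpha_1)|U)].$$
By monotonicity, the conditional covariance is nonnegative, and it vanishes only where $\psi_0(X'\alpha_1)$ is conditionally constant. So the limit is positive. Evaluate the dual at $\lambda=n^{-1/4}v$. With probability tending to one,
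$$\ell\ge2n^{-1/4}\sum_jv'g_j-2n^{-1/2}\sum_j(v'g_j)^2 .$$
The right side diverges because $\sum_j(v'g_j)^2=O_p(nk)$. Finally, $\ell_B\ge2\ell/3$. ∎

### A.5. Proof of Theorem 3

*Part (i).* Condition on the pilot sample. The functions $\hat a$ and $\hat c$ are constant on cubes, $\|\hat c\|\le K$, and $\Lambda$ vanishes on the faces. Hence, on $\|x\|\le K$, both the supremum and the Lipschitz constant of $\hat q$ are $\tilde O(1)$. Condition A4\*($s$) then gives $\|m_{\hat q}(u)-m_{\hat q}(v)\|\lesssim|u-v|^s$.

Fix $u\in\mathcal U$. For large $n$, the ball in A3 contains a whole cube of the $w$-grid. On the central ball of radius $\eta/4$ in that cube, $\Lambda(u,\cdot)$ is constant. There $\hat q(u,w)$ is a constant vector plus $aw$, for a scalar $a\in[\eta,1/\eta]$. This verifies (Q) uniformly over pilot samples, and Section A.1 applies.

*Part (ii).* Only $O(\log^dn)$ cubes and slabs meet the support. Apply Chebyshev's inequality given the pilot covariates, together with a union bound. With probability tending to one, the pilot averages of $\epsilon_i$ and of $\epsilon_i^2-E[\epsilon_i^2|X_i]$ are at most $n^{-1/8}$ in absolute value on every full cube and slab.

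On this event, $\hat\sigma^2$ is uniformly within $o(1)$ of the pilot average of $\sigma^2(X_i)$ on each full cube. Since $\bar U_+-\bar U_-\ge\eta$ and $\psi_0^{(1)}$ is uniformly continuous, $\hat\psi^{(1)}-\psi_0^{(1)}$ is uniformly $o(1)$ wherever both adjacent slabs are full. In particular, $\hat\sigma^2$, $1/\hat\sigma^2$ and $\hat q$ are bounded by a constant.

By Lebesgue's differentiation theorem, for $P_X$-almost every $x$, the cube of $x$, its slab and the two adjacent slabs eventually have probability at least $c(x)\eta^d$, with $c(x)>0$. They are thus full with probability tending to one. By the same theorem, for bounded $f$, the pilot averages of $f(X_i)$ over the cube and over the slab converge in probability to $f(x)$ and $E[f(X)|U=u]$, respectively. Therefore $\hat\sigma^2\to\sigma^2$ and $\hat\psi^{(1)}\to\psi_0^{(1)}$ in $P_X$-measure, in probability. The version of $\hat c$ with the true weights $1/\sigma^2(X_i)$ converges to $c_*$ in the same sense.

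It remains to account for the estimated weights. The empirical and true probabilities of the cubes differ by $o_p(1)$ in total. Comparing both $\hat\sigma^2$ and $\sigma^2$ with the conditional mean of $\sigma^2(X)$ given the cube shows that the pilot average of $|\hat\sigma^2-\sigma^2|$ is $o_p(1)$. On each slab, replacing the weights changes $\hat c$ by at most a constant times the slab average of $|\hat\sigma^2-\sigma^2|$. Hence $\hat c\to c_*$ in $P_X$-measure, in probability.

Finally, $P\{\Lambda(X)\ne1\}\to0$ because $X$ has a density. Bounded convergence gives $\int\|\hat q-q_*\|^2dP_X\to_p0$. The pilot fraction tends to zero, so (16) applies with $q_0=q_*$. Since $E[q_*(X)|U]=0$, we have $\Gamma_0=\Sigma_0=\mathcal I$, and the conclusion follows. ∎
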